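# COLUMN SUFFICIENCY AND THE EXISTENCE OF CONVERGENT METHODS FOR LINEAR P₀ DIFFERENTIAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang [SIAM J. Optim., 23 (2013), pp. 1647–1671] introduced a regularized time-stepping method for $P_0$-function differential variational inequalities (DVIs). They proved that its limits are weak solutions provided the algebraic variables converge strongly. We determine when this proviso can be removed for linear DVIs on compact boxes whose matrix is block diagonal with arbitrarily many copies of a given $P_0$-matrix $M$. It can be removed throughout this class if and only if $M$ is column sufficient. Our main result shows that, for every other $P_0$-matrix, the obstruction does not depend on the method. The class then contains a DVI with constant coefficients that has a unique state trajectory from every point of a cube, but whose solution map lies in no finite Baire class. If $M$ is rational, this DVI has rational data, and its terminal state from the origin cannot be obtained from any computable array by finitely many successive limits. Column sufficiency is also necessary and sufficient for all members of the class with smooth forcing to be solvable.

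**Keywords:** differential variational inequalities, $P_0$-matrix, column sufficient matrix, Tikhonov regularization, computability.

**AMS Subject Classifications:** 90C33, 34A60, 65L20, 03D78

## 1. Introduction

For a closed convex set $\Omega$ and a mapping $W$, let $\mathrm{SOL}(\Omega,W)$ be the set of $y\in\Omega$ such that $(v-y)^TW(y)\ge0$ for all $v\in\Omega$. We study the linear differential variational inequality (DVI)

$$
\begin{cases}\dot x(t)=Ax(t)+By(t)+f(t)\\ y(t)\in \mathrm{SOL}(\Omega,\;Qx(t)+g(t)+N\,\cdot\,)\\ x(0)=x^0\in\mathbb R^n,\quad t\in[0,T].\end{cases}\tag{1.1}
$$

Here $f$ and $g$ are continuous, and $\Omega$ is a compact box with nonempty interior. A *weak solution* is a pair $(x,y)$, with $x$ absolutely continuous and $y$ measurable, that satisfies the initial condition and satisfies the other two relations almost everywhere. We call its first component a *state trajectory*.

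A $P_0$-matrix has nonnegative principal minors. If $N$ is such a matrix, then $N+\mu I$ is a $P$-matrix for every $\mu>0$. This fact underlies the regularized time-stepping method of Chen and Wang [8]. For (1.1), with $t_i=ih$ and $T/h$ an integer, its implicit form is

$$
\begin{aligned}x^{i+1}&=x^i+h\big(Ax^{i+1}+By^{i+1}+f(t_{i+1})\big),\\ y^{i+1}&\in\mathrm{SOL}\big(\Omega,\;Qx^{i+1}+g(t_{i+1})+(N+\mu I)\,\cdot\,\big).\end{aligned}\tag{1.2}
$$

Let $x^h_\mu$ and $y^h_\mu$ be the piecewise linear and piecewise constant interpolants of the iterates. By [8, Theorem 3.2], there are sequences $h,\mu\downarrow0$ along which $x^h_\mu$ converges uniformly and $y^h_\mu$ converges weakly in $L^2$. The limit is a weak solution if the second convergence is strong. This additional hypothesis can fail along every sequence.

**Example 1.1.** Let $\chi(t)=-e^{-1/t}\sin(\pi\log_2t)$ for $t>0$, and let $\chi(0)=0$. Take $\Omega=[0,1]^5$, $x^0=0$ and

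$$
\dot x=\begin{pmatrix}2y_2+2y_3-2y_4-1\\ 1-2y_1\\ 2y_5-2y_1-4y_3+4y_4\end{pmatrix},\qquad Qx+g(t)+Ny=\big(-x_1,\,-x_2,\,-\chi(t),\,x_3,\,\tfrac14-y_1\big)^T.
$$

The data are $C^\infty$, and $N$ is a $P_0$-matrix with one nonzero entry. We show in subsection 2.3 that there is no weak solution for any $T>0$.

One may still hope that (1.2), or a better method, converges whenever the state trajectory exists and is unique. Our aim is to find the matrices for which this is so.

A matrix $M$ is *column sufficient* if

$$
u_i(Mu)_i\le0\ \text{ for all }i\quad\Longrightarrow\quad u_i(Mu)_i=0\ \text{ for all }i.\tag{1.3}
$$

These matrices were introduced in [12], where they characterize convexity of the solution sets of linear complementarity problems. They form a subclass of $P_0$ that contains the positive semidefinite matrices and the $P$-matrices.

Let $\mathcal D(M)$ be the class of systems (1.1) with $N=\mathrm{diag}(M,\dots,M)$, the number of blocks being arbitrary. Thus $\mathcal D(M)$ consists of networks of devices with matrix $M$, coupled through linear dynamics.

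To cover general methods, we allow any finite number $p$ of successive limits:

$$
\lim_{k_1\to\infty}\cdots\lim_{k_p\to\infty}q_{k_1,\dots,k_p}.\tag{1.4}
$$

The indices may control a regularization parameter, a stepsize, a solver tolerance, and so on. This viewpoint comes from the solvability complexity index [14]. A function is of *finite Baire class* if it is a pointwise limit (1.4) of continuous functions. We call a number or vector *attainable* if it is a limit (1.4) of a rational array computed by a Turing machine.

Let $M$ be any $P_0$-matrix that is not column sufficient. Theorem 4.2 gives one system in $\mathcal D(M)$, with constant coefficients and $T=1$, that has the following properties.

- The state trajectory exists and is unique for every $x^0\in[-1,1]^n$.
- The function $x^0\mapsto x_1(1)$ is not of finite Baire class.
- On half of the cube this function is constant, and its value is not attainable.

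The coefficients are rational if $M$ is. Theorem 4.4 then shows that column sufficiency of a $P_0$-matrix $M$ is equivalent to solvability, to convergence of (1.2), and to approximability in the sense of (1.4), each required throughout $\mathcal D(M)$.

Earlier convergence theorems use convexity or monotonicity [18], passivity [6, 13], or strong monotonicity, as in the recent error analysis [7]. An algorithm for nonmonotone polynomial DVIs is proposed in [15], and regularizations of systems that depend nonlinearly on a switching variable are studied in [17]. The sufficiency part of our characterization is a standard convexity argument in the spirit of [18]. Our contribution is the converse, for every $P_0$-matrix that is not column sufficient and for all methods of the form (1.4).

We borrow from Asarin and Maler [1] the idea of evaluating quantifiers by nested Zeno motions. Bournez [4] carried this idea beyond the arithmetical hierarchy, and Bournez and Gozzi [5] constructed a discontinuous initial value problem whose unique solution encodes the halting set. Those models allow the vector field to be prescribed on its discontinuity set, so that exact tests are part of the model. In (1.1), the admissible velocities have a closed graph and are dictated by a variational inequality. At the other extreme, unique solutions of continuous equations with computable data are computable [9]. The new point here is that every failure of (1.3) within $P_0$ supplies an exact test for zero, which can be used repeatedly without losing uniqueness.

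Section 2 treats column sufficient matrices and extracts a switching element from every other $P_0$-matrix. Section 3 studies what systems of these elements can compute. The main theorems are proved in section 4, and section 5 discusses examples and scope. Throughout, $|\cdot|$ is the maximum norm, $a_+=\max(a,0)$ and $\mathbb N=\{0,1,\dots\}$.

## 2. Column sufficiency and switching elements

### 2.1. Convergence of the regularized time-stepping method

For small $h$, eliminating $x^{i+1}$ from (1.2) leaves an affine variational inequality on $\Omega$ with matrix

$$
N+\mu I+hQ(I-hA)^{-1}B.\tag{2.1}
$$

It is solvable because $\Omega$ is compact and convex. Any of its solutions may be chosen.

**Proposition 2.1.** *Every sequence $(h_k,\mu_k)\to(0,0)$ has a subsequence along which $x^{h_k}_{\mu_k}$ converges uniformly and $y^{h_k}_{\mu_k}$ converges weakly in $L^2$. If $N$ is column sufficient, every such limit is a weak solution of (1.1).*

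*Proof.* Denote the interpolants by $x_k,y_k$. The $y_k$ are uniformly bounded. By the discrete Gronwall inequality, the $x_k$ are uniformly bounded and uniformly Lipschitz. This gives a subsequence with a limit $(x,y)$, which satisfies the differential equation because that equation is linear.

Let $N$ be column sufficient, and put $\mathcal S(q)=\mathrm{SOL}(\Omega,q+N\cdot)$. We first check that $\mathcal S(q)$ is convex. Take $v,v'\in\mathcal S(q)$, and let $w=q+Nv$ and $w'=q+Nv'$. Since $\Omega$ is a box, $(v_i-v_i')(w_i-w_i')\le0$ for each $i$. By (1.3), either $v_i=v_i'$ or $w_i=w_i'$. In both cases, every convex combination of $(v_i,w_i)$ and $(v_i',w_i')$ satisfies the $i$th scalar variational inequality.

For each $t>0$ we have $y_k(t)\in\mathcal S(q_k(t))$ for vectors $q_k(t)\to q(t):=Qx(t)+g(t)$. The graph of $\mathcal S$ is closed and $\Omega$ is compact, so

$$\mathrm{dist}\big(y_k(t),\mathcal S(q(t))\big)\to0.$$

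By convexity, the same holds for convex combinations of the tails of $\{y_k\}$. By Mazur's lemma, suitable combinations converge to $y$ almost everywhere. Hence $y(t)\in\mathcal S(q(t))$ almost everywhere. □

### 2.2. Matrices that are not column sufficient

We use the following property of a $P_0$-matrix [11, Theorem 3.4.2]: for every $u\ne0$ there is an index $i$ with $u_i\neq0$ and $u_i(Mu)_i\ge0$. Principal submatrices of a $P_0$-matrix are $P_0$, as are Schur complements of its nonsingular principal submatrices.

The next lemma is related to the characterization of sufficient matrices by principal pivot transforms in [10]. We need the two distinguished indices to lie outside the pivot block, so we give a proof.

**Lemma 2.2.** *Let $M$ be a $P_0$-matrix that is not column sufficient. There are a possibly empty index set $\gamma$, with $M_{\gamma\gamma}$ nonsingular, and distinct indices $a,b\notin\gamma$ such that the Schur complement of $M_{\gamma\gamma}$, restricted to $(a,b)$, is*

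$$
\begin{pmatrix}0&0\\ c&d\end{pmatrix},\qquad c\ne0,\quad d\ge0.\tag{2.2}
$$

*Proof.* Call $u$ a *witness* if $u_i(Mu)_i\le0$ for all $i$, with at least one strict inequality. We use induction on the order of $M$. If some witness has a zero entry, the induction hypothesis applies to the principal submatrix on its support. We therefore assume that no witness has a zero entry.

Conjugation by a diagonal matrix of signs preserves the hypotheses and the conclusion. Thus we may assume that a positive witness exists. Choose one, $u$, for which $J=\{j:(Mu)_j<0\}$ has the fewest elements. The complement $\beta$ of $J$ is nonempty by the $P_0$ property, and $(Mu)_\beta=0$.

Suppose that $M_{\gamma\gamma}$ is nonsingular for some nonempty $\gamma\subseteq\beta$. Since $(Mu)_\gamma=0$, the remaining entries of $u$ form a witness for the Schur complement. The induction hypothesis and the quotient formula for Schur complements give the result.

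Otherwise, all principal minors of $M_{\beta\beta}$ vanish. Then $M_{aa}=0$ and $M_{ab}M_{ba}=0$ for $a,b\in\beta$. If some such $M_{ba}$ is nonzero, (2.2) holds with $\gamma=\emptyset$. It remains to treat the case $M_{\beta\beta}=0$.

Fix $a\in\beta$, with unit vector $e_a$. Let $t$ be the largest number in $[0,u_a]$ for which $v=u-te_a$ satisfies $Mv\le0$. Then $v\ge0$, $v_J>0$ and $(Mv)_\beta=0$. By maximality, either $v_a=0$ or $(Mv)_j=0$ for some $j\in J$. If $Mv\ne0$, then $v$ is either a witness with a zero entry or a positive witness with a smaller set $J$. Both are excluded, so $Mv=0$.

It follows that $M_{ja}<0$ for all $j\in J$. Nonnegativity of the principal minor on $\{a,j\}$ gives $M_{aj}\ge0$. Since

$$0=(Mu)_a=\sum_{j\in J}M_{aj}u_j,$$

all these $M_{aj}$ vanish. Now take $\gamma=\emptyset$ and any $b\in J$. □

Let $H(s)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $s<0$, $s=0$ or $s>0$. Put $\mathrm{Sign}(s)=2H(s)-1$.

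**Lemma 2.3.** *Let $M$ be a $P_0$-matrix that is not column sufficient. There are a compact box $\Omega_0$ with nonempty interior, vectors $q^0,q^1$, a linear map $y\mapsto(\eta,\tau)$ and a compact set $\Gamma\subset[0,1]\times[-\frac32,\frac32]$ with the following properties.*

*(1) For every $s\in\mathbb R$, the linear map takes $\mathrm{SOL}(\Omega_0,q^0+sq^1+M\cdot)$ bijectively onto the set of pairs satisfying*

$$
(\eta,\tau)\in\Gamma,\qquad\eta\in H(s).\tag{2.3}
$$

*Its inverse is the restriction of a linear map independent of $s$.*

*(2) Every $\eta\in[0,1]$ occurs in $\Gamma$, and on $\Gamma$ we have*

$$
\tau=0\ \text{ if }\eta\in\{0,1\},\qquad \tau=1\ \text{ if }\eta=\tfrac12.\tag{2.4}
$$

*If $M$ is rational, the box, the vectors and the linear map can be chosen rational.*

*Proof.* Use the notation of Lemma 2.2. Put $\epsilon=-c/|c|$, and choose a rational $\lambda>0$ with $d\lambda<|c|/4$. Let $y_a=\eta$ and $y_b=\epsilon\lambda\zeta$, where $\eta$ and $\zeta$ range over $[0,1]$. For $q=q^0+sq^1$, prescribe

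$$q_a=-s,\qquad q_b=-c/4,\qquad q_\gamma=0.$$

Give the variables in $\gamma$ the interval $[-R,R]$, with an integer $R$ so large that

$$\bar y_\gamma:=-M_{\gamma\gamma}^{-1}(M_{\gamma a}y_a+M_{\gamma b}y_b)$$

always satisfies $|\bar y_\gamma|<R$. Give each remaining variable the interval $[0,1]$ and a constant $q_i$ large enough to force $y_i=0$.

For fixed $y_a,y_b$, the vector $\bar y_\gamma$ solves the inequalities indexed by $\gamma$. Let $y_\gamma$ be any solution, and put $v=y_\gamma-\bar y_\gamma$. If $|y_i|<R$, then $(M_{\gamma\gamma}v)_i=0$. If $|y_i|=R$, then $v_i\neq0$ and $v_i(M_{\gamma\gamma}v)_i\le0$. Hence $(M_{\gamma\gamma}+D)v=0$ for a nonnegative diagonal matrix $D$. Expansion in principal minors gives

$$\det(M_{\gamma\gamma}+D)\ge\det M_{\gamma\gamma}>0,$$

so $v=0$.

By (2.2), the inequalities indexed by $a$ and $b$ now read

$$
\eta\in H(s),\qquad \zeta\in H\big(|c|(\eta-\tfrac14)-d\lambda\zeta\big).
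$$

The second is solvable for each $\eta$. It forces $\zeta=0$ when $\eta<\frac14$ and $\zeta=1$ when $\eta\ge\frac12$. Put $\tau=2(\zeta-\eta)$, and let $\Gamma$ be the set of pairs $(\eta,\tau)$ allowed by the second relation. All the assertions follow. □

We call (2.3) a *switch* with input $s$, and write $u=2\eta-1\in\mathrm{Sign}(s)$. Consider a system whose velocity is affine in the outputs of finitely many switches. If every input is an affine function of the state plus a continuous function of time, then Lemma 2.3 identifies this system with a member of $\mathcal D(M)$.

### 2.3. Nonexistence of weak solutions

We repeatedly use the fact that an absolutely continuous function has zero derivative almost everywhere on its zero set. The contradiction below has the logical form of Benardete's paradox [3]: each of infinitely many events occurs exactly when no earlier one has occurred.

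**Theorem 2.4.** *Let $M$ be a $P_0$-matrix that is not column sufficient. There is a system in $\mathcal D(M)$ with three states, four blocks and $C^\infty$ data that has no weak solution from $x^0=0$ for any $T>0$.*

*Proof.* Take the state $(p_1,p_2,w)$ and four switches with inputs $p_1$, $p_2$, $\chi(t)$ and $-w$, where $\chi$ is as in Example 1.1. With $\kappa=2(\eta_3-\eta_4)$, let

$$
\dot p_1=u_2+\kappa,\qquad \dot p_2=-u_1,\qquad \dot w=\tau_1-2\kappa.\tag{2.5}
$$

Suppose that a solution starts at zero. Relations involving derivatives or switch outputs are understood almost everywhere.

Where $w\ne0$, we have $\kappa\in\{0,\pm2\}$. Where $w=0$, we have $\kappa=\tau_1/2$, so $|\kappa|\le\frac34$. On $\{p_1=0\}$ we have $u_2=-\kappa$, and therefore $|u_2|\le\frac34$. This forces $p_2=0$, and then $u_1=0$. By (2.4),

$$
\tau_1=1\ \text{ and }\ u_1=0\ \text{ on }\{p=0\},\qquad \tau_1=0\ \text{ on }\{p\ne0\}.
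$$

It follows that $\dot w\ge0$ on $\{w<0\}$ and that $\dot w=\tau_1-4\eta_3\le1$ on $\{w>0\}$. Hence $0\le w(t)\le t$.

The function $\rho=|p_1|+|p_2|$ satisfies $\dot\rho=u_1\kappa$. On $\{w=0\}$ this equals $u_1\tau_1/2=0$. Thus

$$
\dot\rho=0\quad\text{outside }\{w>0,\ \chi>0\}.\tag{2.6}
$$

Let $t_k=4^{-k}$, with $k$ large. We have $\chi<0$ on $(t_k,2t_k)$ and $\chi>0$ on $(2t_k,4t_k)$. On the second interval, $w$ decreases at rate at least $3$ while it is positive. It therefore reaches zero before $4t_k$ and stays there until $4t_k$. Consequently $w(t_k)=0$ for all large $k$.

If $\rho(t_k)>0$, then $\rho$ is constant and $\tau_1=0$ on $[t_k,2t_k]$. Hence $w=0$ on $[t_k,4t_k]$, and (2.6) gives $\rho(4t_k)=\rho(t_k)$.

If $\rho(t_k)=0$, then $p=0$ and $\dot w\ge1$ on $[t_k,2t_k]$, so $w(2t_k)>0$. From time $2t_k$ until $w$ vanishes, we have $\dot p_1=u_2+2\ge1$. After that, $\rho$ is constant up to $4t_k$. Hence $\rho(4t_k)>0$.

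In both cases $\rho(t_{k-1})>0$. The first case therefore holds for all large $k$, and $\rho(t_k)$ is a positive number independent of $k$. This contradicts the continuity of $\rho$ at $0$. □

Only the first switch contributes a variable $\tau$ to (2.5). Example 1.1 is this system with $c=-1$, $d=0$ and $\lambda=1$ in the first switch, and with scalar relays in place of the other three.

## 3. Computation by systems of switches

In this section we fix $M$ and $\Gamma$ as in Lemma 2.3.

### 3.1. Realizable maps

A *PL function* is built from rational affine functions by finitely many rational linear combinations and minima of two terms. It is a *homogeneous PL function* if only linear functions are used at the start. A *switch system* has the form

$$
\dot\xi=\sum_{j=1}^{\nu}(b_j\eta_j+c_j\tau_j),\qquad(\eta_j,\tau_j)\in\Gamma,\quad\eta_j\in H(\varphi_j(\xi)),\tag{3.1}
$$

with rational vectors $b_j,c_j$ and PL inputs $\varphi_j$. Its speed is bounded by a constant that depends only on the vectors $b_j,c_j$. A switch with input $1$ provides a constant drift, so we may also use $u_j=2\eta_j-1$ in (3.1). The PL inputs will be replaced by affine ones in Lemma 4.1.

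We use two constructions.

*Gating.* To gate a group of switches by a PL function $e$, replace each of their inputs $\varphi$, including constant inputs, by $\min(\varphi,e)$. When $e>0$, the signs of the inputs are unchanged. When $e<0$, all outputs $(\eta,\tau)$ of the group vanish by (2.4).

*Assignment.* The instruction $w:=\psi$ denotes the velocities $\dot w_i\in K\,\mathrm{Sign}(\psi_i-w_i)$, where $\psi$ is PL and $K>0$ is rational. Suppose that $\psi$ stays constant and no other velocity acts on $w$. Then the motion is unique: $w$ reaches $\psi$ after time $|w(0)-\psi|/K$ and remains there.

**Definition 3.1.** A map $F:\mathbb R^d\to\mathbb R^{d'}$ with $F(\lambda z)=\lambda F(z)$ for all $\lambda>0$ is *realizable* if there are a switch system and homogeneous PL maps $\Lambda,\Pi$ with the following property. Whenever $\theta>0$ and $|z|\le\theta$, the system has exactly one state trajectory on $[0,\theta]$ with $\xi(0)=\Lambda(z,\theta)$, and

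$$\Pi(\xi(\theta))=F(z).$$

Since the speed is bounded, there is a constant $C$ such that these trajectories satisfy

$$
|\xi(t)|\le C\theta\qquad(0\le t\le\theta).\tag{3.2}
$$

In particular, $|F(z)|$ is bounded by a constant multiple of $|z|$.

Homogeneous PL maps are realizable with zero velocity. A tuple of realizable maps is realized by running their systems in parallel. If $F$ is realizable and $L$ is homogeneous PL, then $L\circ F$ and $F\circ L$ are realizable. For the latter, write $F(L(z))=\epsilon^{-1}F(\epsilon L(z))$, with a rational $\epsilon>0$ such that $|\epsilon L(z)|\le|z|$.

**Lemma 3.2.** *The map $Z$ given by $Z(v,0)=v_+$ and $Z(v,a)=0$ for $a\ne0$ is realizable.*

*Proof.* Take two switches with inputs $p_1,p_2$, and let

$$
\dot p_1=u_2,\qquad\dot p_2=-u_1,\qquad\dot r=\tau_1,\qquad\dot v=0,
$$

with $p(0)=(a,0)$ and $r(0)=0$. The derivative of $|p_1|+|p_2|$ is $u_1u_2-u_2u_1=0$ almost everywhere.

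If $a=0$, then $p\equiv0$. Thus $u_1=0$, $\tau_1=1$ and $r(t)=t$.

If $a\ne0$, then $p$ moves on the square $|p_1|+|p_2|=|a|$. Near each vertex, the coordinate that vanishes there has constant derivative $1$ or $-1$. The motion is therefore unique, and $p_1$ has finitely many zeros in $[0,\theta]$. Hence $\tau_1=0$ almost everywhere and $r\equiv0$.

Since $v\le\theta$, in both cases $\min(r(\theta),v_+)=Z(v,a)$. □

**Lemma 3.3.** *Let $F:\mathbb R^d\to\mathbb R^d$ be realizable, with $|F(z)|\le|z|/16$ for all $z$. Then $z\mapsto\sum_{s\ge0}F^s(z)$ is realizable, where $F^s$ is the $s$th iterate.*

*Proof.* We use a clock $c\in\mathbb R^2$ governed by

$$
\dot c_1=-u_1-3u_2,\qquad \dot c_2=3u_1-u_2,\qquad u_i\in\mathrm{Sign}(c_i),\qquad c(0)=(2\theta,0).
$$

Near each open half-axis, the transverse velocity has a fixed sign and magnitude at least $2$. The motion is therefore unique until it reaches the origin.

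Put $\theta_s=16^{-s}\theta$. Starting at $(2\theta_s,0)$, the clock passes successively through

$$(0,\theta_s),\quad(-\theta_s/2,0),\quad(0,-\theta_s/4),\quad(2\theta_{s+1},0).$$

We call this passage *round $s$*. Its four phases, one in each quadrant, last $\theta_s/2$, $\theta_s/4$, $\theta_s/8$ and $\theta_s/16$. The rounds together fill $[0,\theta)$. In the $j$th open quadrant, the $j$th of the functions

$$
\min(c_1,c_2),\quad\min(-c_1,c_2),\quad\min(-c_1,-c_2),\quad\min(c_1,-c_2)\tag{3.3}
$$

is positive and the other three are negative.

Let $\xi,\Lambda,\Pi$ realize $F$, and let $C$ be an integer satisfying (3.2). To the state $(c,\xi)$ add two registers $\mathbf a=(z',\theta',v')$ and $\mathbf b$ in $\mathbb R^d\times\mathbb R\times\mathbb R^d$. Initially $\mathbf a=\mathbf b=(z,\theta,0)$ and $\xi=0$. Gate the following four groups by the respective functions in (3.3), and add their velocities:

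1. the assignment $\xi:=\Lambda(z'/4,\theta'/4)$;
2. the switch system that realizes $F$, acting on $\xi$;
3. the assignment $\mathbf b:=(4\Pi(\xi),\ \theta'/16,\ v'+z')$;
4. the assignment $\mathbf a:=\mathbf b$.

All assignments have speed $K=32+9C$. In each open phase only one group acts, and the target of an active assignment is constant.

We claim that the trajectory exists and is unique up to the start of round $s$, and that at this time

$$
\mathbf a=\mathbf b=\Big(F^s(z),\ \theta_s,\ \sum_{i<s}F^i(z)\Big),\qquad|\xi|\le4C\theta_s.\tag{3.4}
$$

This holds for $s=0$. Assume it for $s$, and note that $|F^s(z)|\le\theta_s$.

The first assignment has to cover a distance of at most $4C\theta_s+C\theta_s/4$, so it is completed within its phase. The second phase lasts exactly $\theta_s/4$. By Definition 3.1 its motion exists and is unique, and it ends with

$$4\Pi(\xi)=F^{s+1}(z),\qquad|\xi|\le C\theta_s/4=4C\theta_{s+1}.$$

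Each of the last two assignments has to cover a distance of at most $2\theta_s$, and has time at least $\theta_s/16$. Both are completed. This proves (3.4) for $s+1$.

The resulting trajectory is Lipschitz on $[0,\theta)$, so it extends uniquely to $\theta$. By (3.4), $v'(\theta)$ is the required sum. □

**Corollary 3.4.** *Compositions of realizable maps are realizable.*

*Proof.* Given realizable $F$ and $G$, the map $E(z,v,w)=\epsilon(0,F(z),G(v))$ is realizable. For a small rational $\epsilon>0$ it satisfies the bound in Lemma 3.3. Since $F(0)=0$ and $G(0)=0$,

$$
\sum_{s\ge0}E^s(z,0,0)=\big(z,\ \epsilon F(z),\ \epsilon^2G(F(z))\big).
$$

Take the last component and divide by $\epsilon^2$. □

### 3.2. Arithmetical operators

Call a map $U$ on a set $D\subseteq\mathbb R^d$ *programmable* if $U(z)=F(1,z)$ on $D$ for some realizable $F$. A relation on $D$ is programmable if its indicator function is.

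PL maps are programmable, since their constant terms can be multiplied by the additional coordinate. Tuples and compositions of programmable maps are programmable: for a composition, use $(v,z)\mapsto G(v,F(v,z))$. By Lemma 3.2, equality of two programmable functions is a programmable relation. The operations $1-a$ and $\min(a,b)$ give negation and conjunction.

**Lemma 3.5.** *Let $U:D\to D$ and $V:D\to\{0,1\}$ be programmable, with $|U(z)|\le2\max(1,|z|)$ on $D$. Then the function*

$$
z\mapsto\sum_{s\ge0}32^{-s-1}V(U^s(z))\tag{3.5}
$$

*is programmable. So is the relation "$V(U^s(z))=1$ for some $s\in\mathbb N$".*

*Proof.* Write $U=F(1,\cdot)$ and $V=G(1,\cdot)$. Define $E(v,z,w)$ by truncating each entry of $(v,F(v,z),G(v,z))$ at $\pm2|(v,z,w)|$ and then dividing by $32$. This map is realizable and satisfies the bound in Lemma 3.3.

The truncation is inactive when $v=1$ and $z\in D$. By homogeneity,

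$$
E^s(1,z,0)=32^{-s}\big(1,\ U^s(z),\ V(U^{s-1}(z))\big)\qquad(s\ge1).
$$

The last component of the sum in Lemma 3.3 is therefore (3.5). The stated relation holds exactly when (3.5) is nonzero. □

For $X\subseteq\mathbb N$, define its code by

$$[X]=\sum_{s\in X}32^{-s-1}.$$

Distinct sets have distinct codes. Let $\mathcal K\subset[0,1/31]$ be the set of codes.

An *arithmetical formula* is built from the relations $i=0$, $i=1$, $i=j$, $i+j=l$, $ij=l$ and $i\in X$ by Boolean operations and quantifiers over $\mathbb N$. A set defined by such a formula is *arithmetical in $X$*. Let $X'$ be the Turing jump of $X$, that is, the halting set for machines with oracle $X$. Let $X^{(k)}$ be the $k$th jump, and put

$$X^{(\omega)}=\{\langle i,k\rangle: i\in X^{(k)}\},$$

where $\langle\cdot,\cdot\rangle$ is the Cantor pairing. We use the following classical facts [19, Chapters 13 and 14].

**(R1)** Every relation computable with oracle $X$ is arithmetical in $X$. One arithmetical formula defines $i\in X'$ for all $X$.

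**(R2)** For every $X$, the set $X^{(\omega)}$ is not arithmetical in $X$.

**Lemma 3.6.** *The map $[X]\mapsto[X^{(\omega)}]$ is programmable on $\mathcal K$.*

*Proof.* Let $R(z,s)$ be a programmable relation on $D\times\mathbb N$. Apply Lemma 3.5 with $U(z,s)=(z,s+1)$, starting at $(z,0)$. It shows that

$$
z\mapsto[\{s:R(z,s)\}]\qquad\text{and}\qquad \exists s\,R(z,s)\tag{3.6}
$$

are programmable.

The linear atomic relations are programmable by Lemma 3.2. For multiplication, iterate $(i,j,l)\mapsto(i,j-1,l-i)$ on $\mathbb Z^3$. For natural numbers $i,j,l$, the last two entries vanish together at some step exactly when $ij=l$. Lemma 3.5 applies.

For membership, put $\delta(a)=\min(1,(64a-1)_+)$. On $\mathcal K$, this is the first digit of $a$ in base $32$, and $a\mapsto32a-\delta(a)$ deletes that digit. Iterate

$$(a,j)\mapsto(32a-\delta(a),\,j-1)$$

on $\mathcal K\times\mathbb Z$, starting at $([X],i)$. Some iterate has $j=0$ and $\delta(a)=1$ exactly when $i\in X$. Lemma 3.5 applies again.

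By induction, every arithmetical formula defines a programmable relation in $[X]$ and its number variables. By (R1) and (3.6), the map $\mathcal J([X])=[X']$ is programmable.

Now iterate $(a,j,i)\mapsto(\mathcal J(a),j-1,i)$ on $\mathcal K\times\mathbb Z\times\mathbb N$, starting at $([X],k,i)$. We have $i\in X^{(k)}$ exactly when, at some step, $j=0$ and $i$ belongs to the set coded by $a$. This relation is therefore programmable jointly in $[X]$, $k$ and $i$. Two existential quantifiers and the arithmetical relation $s=\langle i,k\rangle$ give the relation $s\in X^{(\omega)}$. A last application of (3.6) completes the proof. □

**Lemma 3.7.** *The number $[X^{(\omega)}]$ is not a limit (1.4) of a rational array computable with oracle $X$.*

*Proof.* For a convergent sequence $\{v_k\}$ and a rational $r$,

$$
\lim_k v_k>r\iff\exists r'\in\mathbb Q\ \ \exists k_0\ \ \forall k\ge k_0:\quad v_k>r'>r.
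$$

Let $v$ be a limit (1.4) of an array computable with oracle $X$. Applying this equivalence $p$ times and using (R1), we see that $\{r\in\mathbb Q:v>r\}$ is arithmetical in $X$.

If $v=[Y]$, then $Y$ is computable from this set. Indeed,

$$i\in Y\iff v>[\{s\in Y:s<i\}]+\tfrac12\,32^{-i-1}.$$

Thus $Y$ is arithmetical in $X$, and (R2) excludes $Y=X^{(\omega)}$. □

## 4. Existence of convergent methods

Call a system (1.1) *determinate* if $f$ and $g$ are constant, $T=1$, and there is exactly one state trajectory for each $x^0\in[-1,1]^n$. Its *solution map* is $S(x^0)=x(1)$.

### 4.1. Reduction to a linear DVI

**Lemma 4.1.** *Let $M$ be a $P_0$-matrix that is not column sufficient, and let $F:\mathbb R^2\to\mathbb R$ be realizable. There is a determinate system in $\mathcal D(M)$ with $A=0$ and*

$$S_1(x^0)=F\big(1,(x^0_2)_+\big)\qquad\text{for all }x^0\in[-1,1]^n.$$

*Its data are rational if $M$ is rational.*

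*Proof. Step 1: a system with PL inputs.* Let $\xi,\Lambda,\Pi$ realize $F$. Add an output $r$, an input $a$ with $\dot a=0$, and a timer $\sigma$ with $\dot\sigma=1$. The drift of the timer is placed in $f$ and uses no switch. We call $(r,a,\sigma,\xi)$ the *primary variables*, and let all of them start in $[-1,1]$.

Gating by $\min(\sigma-j,\,j+1-\sigma)$ for $j=2,3,4$, we perform

- the assignment $\xi:=\Lambda((1,a_+),1)$ while $2<\sigma<3$;
- the system realizing $F$ while $3<\sigma<4$;
- the assignment $r:=\Pi(\xi)$ while $4<\sigma<5$.

The distances to be covered by the assignments are uniformly bounded, so a sufficiently large speed completes both. There is then exactly one primary trajectory on $[0,6]$, and $r(6)=F(1,a_+)$.

Replace every switch input $\varphi$ once more by $\min(\varphi,\sigma-2)$. This does not change the trajectories.

*Step 2: removal of the minima.* List all minimum operations in the inputs, with inner operations first. Replace each operation $\min(\varphi,\psi)$ in turn by a new state variable $m$, governed by

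$$
\dot m=K_m(2\eta+2\eta'-3),\qquad\eta\in H(\varphi-m),\quad\eta'\in H(\psi-m).\tag{4.1}
$$

At this stage $\varphi$ and $\psi$ are affine in the primary variables and the earlier new variables. Hence the two new switches have affine inputs. At the end, each original switch reads the variable that replaced its outermost minimum. Let all new variables start anywhere in $[-3,-1]$.

For given Lipschitz functions $\varphi(t)$ and $\psi(t)$, the scalar inclusion (4.1) has exactly one solution. Existence holds because its right-hand side is bounded and upper semicontinuous, with nonempty compact convex values [2, Chapter 2]. Uniqueness holds because the right-hand side is nonincreasing in $m$.

The primary speeds have a bound independent of the new variables, and $|\dot m|\le3K_m$. We can therefore choose the gains successively. Let $L$ bound the speeds of $\varphi$ and $\psi$, let $L'$ bound the initial value of $|m-\min(\varphi,\psi)|$, and take an integer $K_m>L+L'$.

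Below $\min(\varphi,\psi)$ we have $\dot m=K_m$, and above it we have $\dot m\le-K_m$. Thus $|m-\min(\varphi,\psi)|$ decreases at rate at least $K_m-L$ while it is positive, and it vanishes for $t\ge1$. By induction along the list, every original switch receives its intended input on $[1,6]$.

On $[0,1)$ the intended inputs are negative, because $\sigma<2$. The actual inputs are negative as well: an outermost variable $m$ starts negative and decreases whenever $m>\sigma-2$.

Consequently, the primary part of any trajectory of the enlarged system is the trajectory of Step 1. Conversely, that trajectory extends in exactly one way, by solving (4.1) successively.

All switch inputs are now affine, so Lemma 2.3 gives a system in $\mathcal D(M)$ with $A=0$ and constant $f,g$. Translate the new variables by $2$, rescale $[0,6]$ to $[0,1]$, and put $x_1=r$ and $x_2=a$. Every construction preserves rationality. □

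### 4.2. Main theorems

**Theorem 4.2.** *Let $M$ be a $P_0$-matrix that is not column sufficient. There is a determinate system in $\mathcal D(M)$, with rational data if $M$ is rational, whose solution map has the following properties.*

*(1) $S_1(x^0)=[X^{(\omega)}]$ whenever $x^0\in[-1,1]^n$ and $x^0_2=[X]$.*

*(2) On the half cube $\{x^0\in[-1,1]^n:x_2^0\le0\}$, the function $S_1$ equals a constant $\Theta$ that is not attainable.*

*(3) $S_1$ is not of finite Baire class.*

*Proof.* By Lemma 3.6, there is a realizable $F$ with $F(1,[X])=[X^{(\omega)}]$ for every $X$. Lemma 4.1 gives a determinate system satisfying (1). On the half cube,

$$S_1=F(1,0)=[\emptyset^{(\omega)}]=:\Theta.$$

Lemma 3.7 with $X=\emptyset$ proves (2).

Suppose that (3) fails. Then $\Phi(a)=S_1(0,a,0,\dots,0)$ is a pointwise limit (1.4) of continuous functions on $[-1,1]$. Replace the function with index $k=(k_1,\dots,k_p)$ by a rational polynomial $P_k$ within uniform distance $1/k_p$. This leaves the innermost limits unchanged.

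The family $\{P_k\}$ is a countable table of rational numbers, so it is computable from some oracle $X\subseteq\mathbb N$. The same oracle gives the digits of $[X]$. We can therefore compute from $X$ a rational number within $1/k_p$ of $P_k([X])$. The iterated limit of these numbers is $\Phi([X])=[X^{(\omega)}]$, contrary to Lemma 3.7. □

By (2), for rational $M$ every computable method fails at every rational point of the half cube. The next result shows that the failure is also typical in the sense of measure.

**Corollary 4.3.** *Consider the system of Theorem 4.2. Let $\Phi_k:[-1,1]^n\to\mathbb R$ be piecewise affine functions with finite rational descriptions computable from $k$. For almost every $x^0\in[-1,1]^n$ with $x^0_2\le0$, the sequence $\Phi_k(x^0)$ does not converge to $S_1(x^0)$.*

*Proof.* Otherwise, the Lebesgue density theorem gives a rational box on more than half of which $\Phi_k\to\Theta$. Let $q_k$ be the least multiple of $1/k$ such that $\Phi_k\le q_k$ on at least half of this box. Volumes of rational polytopes can be computed exactly, so $\{q_k\}$ is computable.

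For each $\epsilon>0$, the inequality $|\Phi_k-\Theta|<\epsilon$ eventually holds on more than half of the box. Then $|q_k-\Theta|\le\epsilon+1/k$. Thus $q_k\to\Theta$, contrary to Theorem 4.2(2). □

For rational $M$, the corollary applies to (1.2) with any computable rational sequences $h_k,\mu_k$ for which (2.1) is a $P$-matrix.

**Theorem 4.4.** *For a $P_0$-matrix $M$, the following statements are equivalent.*

*(a) $M$ is column sufficient.*

*(b) For every system in $\mathcal D(M)$ and every $x^0$, all limits of (1.2) in the sense of Proposition 2.1 are weak solutions.*

*(c) Every system in $\mathcal D(M)$ with $C^\infty$ functions $f,g$ has a weak solution for every $x^0$.*

*(d) For every determinate system in $\mathcal D(M)$ and every $x^0\in[-1,1]^n$, the functions $x^h_\mu$ converge uniformly to the state trajectory as $h,\mu\downarrow0$.*

*(e) The solution map of every determinate system in $\mathcal D(M)$ is of finite Baire class.*

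*If $M$ is rational, they are also equivalent to the following.*

*(f) For every determinate system in $\mathcal D(M)$ with rational data, $S(0)$ is attainable.*

*Proof.* A block diagonal matrix with column sufficient blocks satisfies (1.3). Hence (a) implies (b) by Proposition 2.1. The compactness assertion of that proposition shows that (b) implies (c) and (d). By Theorem 2.4, (c) implies (a).

Assume (d). Take $\mu_k=1/k$, and choose $h_k\downarrow0$ so small that (2.1) is a $P$-matrix. Each step of (1.2) then has a unique solution, which depends continuously on the preceding state. Thus $S$ is a pointwise limit of continuous maps, and (e) holds.

If the data are rational, take $h=\mu=1/k$ for large $k$ and start at zero. A rational solution of each step can be computed by enumerating the faces of $\Omega$ and solving linear feasibility problems. Thus (d) implies (f).

Finally, Theorem 4.2 shows that (e) implies (a), and that (f) implies (a) when $M$ is rational. □

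The proof shows that if any finite number of limits suffices for all determinate systems in $\mathcal D(M)$, then the method of Chen and Wang already works for them with a single limit.

## 5. Examples and remarks

**Example 5.1.** The matrix $\begin{pmatrix}1&0\\1&0\end{pmatrix}$ of [8, Example 1.1] and the skew-symmetric circuit matrix of [8, subsection 4.2] are column sufficient. The matrix

$$
M=\begin{pmatrix}0&1&1\\0&0&1\\0&0&0\end{pmatrix}
$$

of [8, subsection 4.1] is not, as the vector $(1,-1,0)^T$ shows. The particular DVI considered there is solved by (1.2), but Theorems 2.4 and 4.2 apply to networks built from the same matrix. They also apply to $\begin{pmatrix}0&0\\-1&0\end{pmatrix}$, which is both a $P_0$-matrix and a $Z$-matrix.

**Remark 5.1.** The negative results carry over to $P_0$ linear complementarity systems on an orthant. Translate $\Omega$ to $\{y:0\le y\le d\}$ with $d>0$. The constraint in (1.1) is then equivalent to

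$$
0\le y\perp Qx+g+Ny+\lambda\ge0,\qquad0\le\lambda\perp d-y\ge0,
$$

where necessarily $\lambda=(-Qx-g-Ny)_+$. The state trajectories are unchanged, and the static solution sets are nonempty and bounded. The new matrix $\widehat N=\begin{pmatrix}N&I\\-I&0\end{pmatrix}$ is $P_0$, because

$$
\det\big(\widehat N+\mathrm{diag}(D_1,D_2)\big)=\det D_2\,\det(N+D_1+D_2^{-1})>0
$$

for all positive diagonal matrices $D_1,D_2$.

**Remark 5.2.** Theorem 4.2(3) also covers many discontinuous selection rules. A real function on a cube is a pointwise limit of continuous functions if the preimage of every open set is $F_\sigma$ [16, Theorem 24.10]. Semialgebraic functions have this property. Hence no iterated limit (1.4) of semialgebraic approximations equals $S_1$ on the cube. This includes time-stepping with least-norm solutions as in [13], with lexicographic tie-breaking and exact real arithmetic.

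**Remark 5.3.** The converse statements allow several copies of $M$. Theorem 2.4 uses four, and we have not tried to minimize the number in Theorem 4.2. We make no such claim for a single copy. The value $\Theta$ is unchanged by perturbations of the initial state within the half cube, but the construction uses exact relations among the coefficients. We do not assert that it persists when the coefficients are perturbed.
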